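# A POINTWISE PROOF OF THE PERTURBATION BOUNDS FOR PESSIMISTIC FOLLOWER RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tilting an entropy-regularized follower response against the leader with strength $\alpha$ costs the follower $O(\alpha^2)$ and the leader $O(\alpha)$. The existing proof estimates the two losses separately, each by integrating a variance along a family of tilted policies. We prove both bounds, with the same hypotheses and constants, by averaging one scalar inequality. The follower's loss is an average KL divergence, and the leader's loss is an average of the two opposite KL divergences, so one symmetric estimate suffices. That estimate takes one line from Delyon's inequality $e^{x-x^2/6}\le 1+x+x^2/3$, once the log-likelihood ratio is centered at the midpoint of its range. The proof is self-contained, and its only use of calculus is the sign of one explicit first derivative.

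## 1 INTRODUCTION

A leader who commits to a policy cannot count on an exactly optimal reply, and a reply that is almost as good for the follower may be much worse for the leader (Gan et al., 2025). Anonymous (2027) hedge against this in finite Stackelberg Markov games by exponentially reweighting the follower's Boltzmann response. Their main guarantee, Theorem 4.3 of that paper, bounds what the reweighting costs each player. It also implies that a leader trained against the reweighted response is nearly optimal against the original one.

That theorem contains a classical inequality: for a single state, its follower bound is Hoeffding's lemma with the sharp constant $1/8$ (Section 5.1). Quoting Hoeffding's lemma, Pinsker's inequality or the smoothness of log-sum-exp would therefore only move the work elsewhere. **A simpler proof has to reach the constant $1/8$ more directly.**

We give such a proof. A telescoping sum writes both losses exactly in terms of KL divergences, and a pointwise quadratic bound on the exponential controls those divergences. We need no intermediate policies, cumulant derivatives, variance inequality or reduction to two-point distributions, and no separate estimate for the leader. For completeness, we also derive the other theorem of Anonymous (2027), the hypergradient formula, from the same telescoping sum.

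## 2 RELATED WORK

**Value-gap identities.** The telescoping argument is that of the performance difference lemma (Kakade & Langford, 2002). Its entropy-regularized form, which equates suboptimality with an average KL divergence, appears in Mei et al. (2020) and O'Donoghue (2022). Anonymous (2027) derive the two versions by unrolling two Bellman recursions. We claim no novelty for these identities, or for the classical formula for the symmetrized KL divergence of an exponential tilt.

**KL bounds from a bounded log-ratio.** The estimate we need is also known. It is a form of the lemma of Hoeffding (1963) and is the KL-logit inequality of Mei et al. (2020, Lemma 27). A sharper, non-quadratic bound is used in differential privacy (Dong et al., 2020; Cesar & Rogers, 2020, Lemma 3.2). The standard proofs of the quadratic bound follow the first three routes below.

| Route | Steps needed for the constant $1/8$ |
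|---|---|
| Tilted variance (Rigollet & Hütter, 2023; Wu & Xu, 2026; Anonymous, 2027) | Interpolate, differentiate the log-partition function twice, identify a variance, bound it, integrate back |
| Chord (Hoeffding, 1963) | Reduce to two points, reparameterize, bound a second derivative uniformly in a parameter, apply Taylor's theorem |
| Pinsker (as in Mei et al., 2020) | Prove Pinsker's inequality (for example from a scalar inequality and Cauchy–Schwarz), apply Hölder's inequality, maximize a quadratic |
| This note | Prove a scalar inequality, average it, apply $1+t\le e^t$ |

**Quadratic bounds on the exponential.** Our scalar inequality is due to Delyon (2009, Proposition 12). Averaging it and then applying $1+t\le e^t$ is an established technique for mean-zero martingale increments (Delyon, 2009; Bercu & Touati, 2018).

**Relation to the present work.** Our contribution is to apply Delyon's inequality to a variable centered at its midpoint rather than its mean. The linear term then survives the averaging, and it is exactly the term needed to form the KL divergence. The two quadratic coefficients add up to the sharp value, $\frac16+\frac13=\frac12$. We know of no earlier proof of Hoeffding's lemma in this form, although so short an argument may be folklore. Symmetry then lets this one estimate serve both players.

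## 3 PROBLEM FORMULATION

### 3.1 THE GAME

The state set $\mathcal S$ and the action sets $\mathcal A_L,\mathcal A_F$ are finite. Starting from $s_0\sim\rho_0$, play evolves by
$$a_t\sim\pi_L(\cdot\mid s_t),\qquad b_t\sim\pi_F(\cdot\mid s_t,a_t),\qquad s_{t+1}\sim P(\cdot\mid s_t,a_t,b_t).$$
For discounts $\gamma_L,\gamma_F\in[0,1)$ and a temperature $\lambda>0$, the objectives are
$$J_L(\pi_L,\pi_F)=\mathbb E\sum_{t\ge0}\gamma_L^t\,r_L(s_t,a_t,b_t),$$
$$J_F^\lambda(\pi_L,\pi_F)=\mathbb E\sum_{t\ge0}\gamma_F^t\big(r_F(s_t,a_t,b_t)-\lambda\log\pi_F(b_t\mid s_t,a_t)\big).$$

We write $(Pf)(s,a,b)=\sum_{s'}P(s'\mid s,a,b)f(s')$ and $\operatorname{span}g=\max g-\min g$. A joint policy $\chi(a,b\mid s)$ has the discounted occupancy
$$d^\chi_\gamma(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\chi(s_t=s),$$
which is a probability distribution on $\mathcal S$.

### 3.2 NOMINAL AND PESSIMISTIC RESPONSES

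Fix $\pi_L$. The nominal response $p=\pi_F^*(\pi_L)$ is the Boltzmann policy specified by the soft Bellman equations
$$Q_F=r_F+\gamma_FPU_F,\qquad U_F(s)=\sum_a\pi_L(a\mid s)V_F(s,a),\qquad \lambda\log p=Q_F-V_F,\tag{1}$$
where $V_F(s,a)=\lambda\log\sum_b e^{Q_F(s,a,b)/\lambda}$.

Let $V_L$ and $Q_L=r_L+\gamma_LPV_L$ be the leader's value functions under $(\pi_L,p)$. For $\alpha\ge0$, the pessimistic response $q=\pi_F^\alpha(\pi_L)$ is
$$q(b\mid s,a)=\frac{p(b\mid s,a)\,e^{-\alpha Q_L(s,a,b)}}{Z(s,a)},\tag{2}$$
where $Z$ normalizes over $b$. Both responses are strictly positive. The corresponding joint policies are $v=\pi_Lp$ and $\beta=\pi_Lq$.

Divergences between $p$ and $q$ are taken over $b$, so they are functions of $(s,a)$. For $i\in\{L,F\}$, let $\langle g\rangle_i$ be the mean of $g(s,a)$ under $s\sim d^\beta_{\gamma_i}$ and $a\sim\pi_L(\cdot\mid s)$.

## 4 PROPOSED APPROACH

We postpone every inequality until both losses have been expressed through the same quantity. The remaining problem concerns two probability vectors and no longer involves the game.

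### 4.1 BOTH LOSSES AS DIVERGENCES

**Proposition 4.1 (Exact value gaps).** *For every $\pi_L$ and $\alpha>0$,*
$$J_F^\lambda(\pi_L,p)-J_F^\lambda(\pi_L,q)=\frac{\lambda}{1-\gamma_F}\big\langle D_{\rm KL}(q\|p)\big\rangle_F,\tag{3}$$
$$J_L(\pi_L,p)-J_L(\pi_L,q)=\frac{1}{\alpha(1-\gamma_L)}\big\langle D_{\rm KL}(q\|p)+D_{\rm KL}(p\|q)\big\rangle_L.\tag{4}$$

Appendix A.1 obtains both identities from one telescoping sum.

### 4.2 ONE ESTIMATE FOR BOTH DIRECTIONS

**Proposition 4.2 (Two-sided KL bound).** *Let $p,q$ be strictly positive distributions on a finite set, with $\operatorname{span}\log(q/p)\le2u$. Then $D_{\rm KL}(p\|q)$ and $D_{\rm KL}(q\|p)$ both lie in $[0,u^2/2]$.*

Appendix A.2 contains the proof, including that of Delyon's inequality. Exchanging $p$ and $q$ preserves the hypothesis, so only one direction needs an argument.

### 4.3 ROBUSTNESS

**Theorem 4.3 (Perturbation bounds; Anonymous, 2027, Theorem 4.3).** *Let $\alpha\ge0$, and let $\pi_L$ satisfy $\operatorname{span}_bQ_L(s,a,b)\le C_L$ at all $(s,a)$. Then*
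$$\boxed{0\le J_F^\lambda(\pi_L,p)-J_F^\lambda(\pi_L,q)\le\epsilon_\alpha:=\frac{\lambda\alpha^2C_L^2}{8(1-\gamma_F)}}\tag{5}$$
*so that $q$ is an $\epsilon_\alpha$-best response, and*
$$\boxed{0\le J_L(\pi_L,p)-J_L(\pi_L,q)\le\rho_\alpha:=\frac{\alpha C_L^2}{4(1-\gamma_L)}}\tag{6}$$

The theorem follows by inserting Proposition 4.2 into Proposition 4.1 (Appendix A.3).

To pass to an optimized leader, write $J^0(\pi_L)=J_L(\pi_L,\pi_F^*(\pi_L))$ and $J^\alpha(\pi_L)=J_L(\pi_L,\pi_F^\alpha(\pi_L))$.

**Corollary 4.4 (Cost of pessimistic training; Anonymous, 2027, Corollary 4.4).** *Suppose the span bound holds throughout a class $\Pi_L$, and let $\pi_L^0$ and $\pi_L^\alpha$ maximize $J^0$ and $J^\alpha$ on that class. Then*
$$J^0(\pi_L^0)-\rho_\alpha\le J^\alpha(\pi_L^\alpha)\le J^0(\pi_L^\alpha)\le J^0(\pi_L^0).$$

The deduction, which is the original one, is in Appendix A.4.

### 4.4 THE HYPERGRADIENT

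Let $Q_L^\beta$ be the leader's action value under $\beta$, and set
$$B=Q_L^\beta-\mathbb E_{b\sim q}Q_L^\beta,\qquad w=q/p,\qquad \zeta=d^\beta_{\gamma_L}/d^v_{\gamma_L}.$$
The policies $v$ and $\beta$ have the same support. Hence so do their occupancies, and $\zeta$ is defined on that support.

**Theorem 4.5 (Hypergradient; Anonymous, 2027, Theorem 4.1).** *If $\pi_L$ is differentiable in a parameter $\theta$ ranging over an open set, then*
$$\nabla_\theta J^\alpha=\frac1{1-\gamma_L}\,\mathbb E_{s\sim d^v_{\gamma_L},\,(a,b)\sim v}\Big[\zeta w\Big(Q_L^\beta\,\nabla_\theta\log\pi_L+B\big(\tfrac1\lambda\nabla_\theta Q_F-\alpha\nabla_\theta Q_L\big)\Big)\Big].$$

Appendix A.5 gives the derivation. It is the usual policy-gradient calculation (Sutton et al., 2000) with the covariance step of Kudo et al. (2026), and we claim no new idea in it. Theorem 4.3 does not depend on it.

## 5 EXACT EXAMPLES

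Both examples have one state and one leader action.

### 5.1 THE THEOREM CONTAINS HOEFFDING'S LEMMA

Let $\mu$ be a strictly positive distribution on $\mathcal A_F$, and let $X:\mathcal A_F\to\mathbb R$. Take $\gamma_L=\gamma_F=0$, $\lambda=\alpha=1$, $r_L=X$ and $r_F=X+\log\mu$. Then $p\propto\mu e^X$ and $q=\mu$. By (3), the upper bound in (5) reads
$$\log\mathbb E_\mu e^X-\mathbb E_\mu X\le(\operatorname{span}X)^2/8.$$
Every complete proof of Theorem 4.3 therefore proves Hoeffding's lemma for finitely supported variables.

### 5.2 THE CONSTANTS ARE OPTIMAL

Take arbitrary discounts and two follower actions, with $r_F=0$ and $r_L=\pm C_L/2$, where $C_L>0$. Then $p$ is uniform and $\operatorname{span}_bQ_L=C_L$. With $u=\alpha C_L/2$, the follower and the leader lose
$$\frac{\lambda\,(u\tanh u-\log\cosh u)}{1-\gamma_F}\qquad\text{and}\qquad\frac{C_L\tanh u}{2(1-\gamma_L)},$$
respectively. Their ratios to $\epsilon_\alpha$ and $\rho_\alpha$ tend to $1$ as $\alpha\downarrow0$, so neither $1/8$ nor $1/4$ can be lowered.

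## 6 CONCLUSION

Both perturbation bounds follow from one telescoping sum and one averaged scalar inequality. The argument also explains their form. The follower's loss involves one divergence, of size at most $\alpha^2C_L^2/8$. The leader's loss involves two such divergences divided by $\alpha$, which gives $\alpha C_L^2/4$.

**Limitations.** The statements proved here are known, and the contribution is the proof. Compared with the original, it removes the second recursion, the second estimate and the variance calculus. Compared with a proof assembled from the standard lemmas of Section 2, the saving lies in Proposition 4.2. Like the original bounds, ours are loose when $\alpha C_L$ is large.

## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendix A proves Theorem 4.3 from the definitions in Section 3, without relying on any cited result or on computation.

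## A PROOFS AND TECHNICAL DERIVATIONS

### A.1 Proof of Proposition 4.1: Exact value gaps

For any $f:\mathcal S\to\mathbb R$ and $\gamma\in[0,1)$, the series $\sum_t\gamma^t(\gamma f(s_{t+1})-f(s_t))$ telescopes to $-f(s_0)$. Taking expectations gives, for any reward $r$ and joint policy $\chi$,
$$\mathbb E_\chi\sum_{t\ge0}\gamma^tr(s_t,a_t,b_t)-\mathbb E_{\rho_0}f=\frac1{1-\gamma}\,\mathbb E_{s\sim d^\chi_\gamma,\,(a,b)\sim\chi}\big[r+\gamma Pf-f\big].\tag{7}$$

*Follower.* Take $\chi=\beta$, $\gamma=\gamma_F$, $r=r_F-\lambda\log q$ and $f=U_F$, so that $\mathbb E_{\rho_0}f=J_F^\lambda(\pi_L,p)$. By (1), the bracket equals
$$(V_F-U_F)-\lambda\log(q/p).$$
The first term has mean zero over $a\sim\pi_L$. The second has mean $-\lambda D_{\rm KL}(q\|p)$ over $b\sim q$. This is (3).

*Leader.* Take $\chi=\beta$, $\gamma=\gamma_L$, $r=r_L$ and $f=V_L$, so that $\mathbb E_{\rho_0}f=J_L(\pi_L,p)$. The bracket is $Q_L-V_L$. Since $V_L=\sum_{a,b}\pi_L\,p\,Q_L$, its mean is $\langle\sum_b(q-p)Q_L\rangle_L$. By (2) and $\sum_b(q-p)=0$,
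$$-\alpha\sum_b(q-p)Q_L=\sum_b(q-p)\log\frac qp=D_{\rm KL}(q\|p)+D_{\rm KL}(p\|q).$$
This gives (4). ∎

### A.2 Proof of Proposition 4.2: Two-sided KL bound

For all real $x$,
$$e^x\le e^{x^2/6}\,\big(1+x+x^2/3\big).\tag{8}$$
Indeed, the quadratic is positive, and $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$. Its derivative is $x^3/(9+9x+3x^2)$, which has the sign of $x$.

Write $\log(q/p)=y-c$, with the constant $c$ chosen so that $|y|\le u$. Since $\mathbb E_p[q/p]=1$, inequality (8) and $1+t\le e^t$ give
$$\boxed{e^{c}=\mathbb E_pe^y\le e^{u^2/6}\big(1+\mathbb E_py+u^2/3\big)\le e^{\mathbb E_py+u^2/2}}$$
Thus $D_{\rm KL}(p\|q)=c-\mathbb E_py\le u^2/2$. Also $D_{\rm KL}(p\|q)\ge\mathbb E_p[1-q/p]=0$, again by $1+t\le e^t$. Exchanging $p$ and $q$ gives the other direction. ∎

### A.3 Proof of Theorem 4.3: Perturbation bounds

If $\alpha=0$, then $q=p$ and both gaps vanish. Otherwise, (2) gives $\operatorname{span}_b\log(q/p)\le\alpha C_L$ at every $(s,a)$. By Proposition 4.2, each divergence in (3) and (4) lies in $[0,\alpha^2C_L^2/8]$. Averaging yields (5) and (6). ∎

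### A.4 Proof of Corollary 4.4

Use (6) and the optimality of the two policies alternately:
$$J^0(\pi_L^0)-\rho_\alpha\le J^\alpha(\pi_L^0)\le J^\alpha(\pi_L^\alpha)\le J^0(\pi_L^\alpha)\le J^0(\pi_L^0).\qquad∎$$

### A.5 Proof of Theorem 4.5: Hypergradient

*Differentiability.* Let $P_v$ be the state transition matrix under $v$. Written as an equation for $U_F$ alone, (1) is smooth and has Jacobian $I-\gamma_FP_v$, which is invertible. By the implicit function theorem, $U_F$ is differentiable in $\theta$, and hence so are $Q_F$ and $p$. The leader's values and the occupancies solve invertible linear systems. It follows in turn that $Q_L$, $q$, $\beta$ and $d^\beta_{\gamma_L}$ are differentiable.

*The gradient.* Let $\beta'$ be the pessimistic joint policy at a nearby parameter $\theta'$. Apply (7) with $\chi=\beta'$, $\gamma=\gamma_L$, $r=r_L$ and $f=\sum_{a,b}\beta Q_L^\beta$, the leader's state value under $\beta$:
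$$J^\alpha(\theta')-J^\alpha(\theta)=\frac1{1-\gamma_L}\sum_sd^{\beta'}_{\gamma_L}(s)\sum_{a,b}(\beta'-\beta)\,Q_L^\beta.$$
Taking the first-order term in $\theta'-\theta$ gives
$$\nabla_\theta J^\alpha=\frac1{1-\gamma_L}\,\mathbb E_{s\sim d^\beta_{\gamma_L},\,(a,b)\sim\beta}\big[Q_L^\beta\,(\nabla_\theta\log\pi_L+\nabla_\theta\log q)\big].$$
Entries with $\beta=0$ contribute nothing, because they are at a minimum and so have zero gradient.

By (1) and (2), $q$ is the softmax over $b$ of $h=Q_F/\lambda-\alpha Q_L$. Therefore $\nabla_\theta\log q=\nabla_\theta h-\mathbb E_q\nabla_\theta h$, and
$$\mathbb E_q\big[Q_L^\beta\,\nabla_\theta\log q\big]=\operatorname{Cov}_q\big(Q_L^\beta,\nabla_\theta h\big)=\mathbb E_q\big[B\,\nabla_\theta h\big].$$
The change of measure $d^\beta_{\gamma_L}\,\beta=\zeta w\,d^v_{\gamma_L}\,v$ finishes the proof. ∎
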